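# A Necessary and Sufficient Constraint Qualification for Slowly Regularized SAA of Tame Stochastic Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Zhang, and Xia showed that Karush–Kuhn–Tucker (KKT) points of the regularized sample average approximation (SAA) of a stochastic program with complementarity constraints have C-stationary limits under MPCC-MFCQ. We study the same scheme without that condition. Let $t_N\to0$ be the regularization parameter and let $r_N=(\log\log N/N)^{1/2}$. We assume square-integrable Lipschitz bounds on the random constraints and their Jacobians, and the ordinary MFCQ for the system with the orthogonality requirement deleted. If $t_N/r_N\to\infty$, then accumulation points are almost surely C-stationary under MPCC-CPLD. If the expected constraints are tame (for instance analytic or semialgebraic), AC-regularity suffices. For tame expected constraints and $\liminf t_N/\sqrt{r_N}>0$, a still weaker cone condition suffices. This condition and the MFCQ just mentioned are also necessary for the conclusion to hold for all objectives and all random data, except at points that are C-stationary for every objective. For $C^\infty$ expected constraints that are not tame, sufficiency persists for almost every scaling of an explicit parameter sequence. Examples show that the order $r_N$ and the exponent $1/4$ in $\sqrt{r_N}$ cannot be improved.

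## 1. Introduction

We consider the stochastic mathematical program with complementarity constraints (SMPCC)

$$
\min\ f(z)\quad\text{s.t.}\quad g(z)\le0,\quad h(z)=0,\quad 0\le G(z)\perp H(z)\ge0, \tag{1}
$$

where $z\in\mathbb R^n$ and all functions are expectations. Thus $f(z)=\mathbb E[f(z,\xi)]$, and $F=(g,h,G,H):\mathbb R^n\to\mathbb R^{p+q+2m}$ is given by $F(z)=\mathbb E[F(z,\xi)]$. Let $f_N$ and $F_N=(g_N,h_N,G_N,H_N)$ be the averages over the first $N$ terms of an iid sample of $\xi$. Combining sampling [2] with the regularization of Scholtes [3] gives

$$
\begin{aligned}
\min\ f_N(z)\quad\text{s.t.}\quad& g_N(z)\le0,\quad h_N(z)=0,\quad G_N(z)\ge0,\quad H_N(z)\ge0,\\
&G_{N,i}(z)H_{N,i}(z)\le t_N,\quad i=1,\dots,m.
\end{aligned}\tag{2}
$$

Throughout, $t_N>0$ is deterministic and tends to zero.

Without sampling, limits of KKT points of (2) are C-stationary under MPCC-LICQ [3] and under MPCC-MFCQ [4]. Sampled versions were studied by Meng and Xu [5] and by Liu and Lin [6], and a penalized alternative by Liu, Xu, and Ye [7]. Our starting point is the theorem of Li, Zhang, and Xia [1, Theorem 17]: limits of KKT points of (2) are almost surely C-stationary under MPCC-MFCQ.

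For deterministic problems, several other methods converge under much weaker conditions. These include MPCC-CPLD [4] and the AC-regularity of Andreani, Haeser, Secchin, and Silva [8]; see also [9]. Such conditions allow dependent constraint gradients and are not stable under perturbation. In (2), the sampling error of the Jacobian is multiplied by Lagrange multipliers that may diverge, and the conclusion can fail even for affine constraints. To our knowledge, no stationarity theorem for (2) was available under conditions of this kind.

We show that such theorems hold when $t_N$ decreases slowly enough. Call the ordinary MFCQ for $g\le0$, $h=0$, $G\ge0$, $H\ge0$ the *base MFCQ*. Under Assumptions 5 and 6 below, with $r_N=(\log\log N/N)^{1/2}$, our results are the following.

1. If $t_N/r_N\to\infty$, the base MFCQ and MPCC-CPLD give almost sure C-stationarity. For tame $F$, AC-regularity can replace MPCC-CPLD (Theorem 16).
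2. If $F$ is tame and $\liminf t_N/\sqrt{r_N}>0$, the base MFCQ and a cone condition strictly weaker than AC-regularity suffice. For sufficiently smooth $F$, these two conditions suffice for almost every scaling of a suitable piecewise constant sequence $t_N$ (Theorem 16).
3. For tame $F$, both conditions are necessary for C-stationarity to hold for all objectives and all random constraints with mean $F$, unless the point is C-stationary for every objective (Theorem 19).

Tameness and higher smoothness concern only the expectation $F$. The theorem in [1] allows every $t_N\searrow0$, whereas ours restrict $t_N$. The examples show that this is unavoidable under our weaker conditions.

Several ideas come from earlier work. Relaxing sampled constraints by more than the sampling error is used for optimal solutions in [10, 11]. Lemma 11 adapts the proof that CPLD implies quasinormality [12]. Lemma 12 is a perturbed inequality of Kurdyka–Łojasiewicz type [13], related to the generic qualification theorem of [14]. Łojasiewicz inequalities were used to control products of multipliers and constraints in [15]. Lemma 13 follows Yomdin's method for near-critical values [16]. Describing a weakest qualification by an outer limit of cones follows [8].

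Section 2 collects preliminaries. Sections 3 and 4 treat optimal solutions and stationary points. Section 5 proves existence of KKT points and necessity of the conditions, and Section 6 contains the examples.

## 2. Preliminaries

We write $\mathcal J$ for the Jacobian and $\mathbb B(z,\varepsilon)$ for a closed ball. Outer limits of sets ($\limsup$), Fréchet normal cones ($\widehat N$), and normal cones of convex sets are as in [17]. For $t\ge0$ put

$$
D=\mathbb R^p_-\times\{0\}^q\times\mathbb R^{2m}_+,\qquad Z(t)=\{z:\ F(z)\in D,\ G_i(z)H_i(z)\le t\ \text{for all } i\}.
$$

The feasible set of (1) is $Z(0)$. Let $\Sigma_N$ be the set of KKT points of (2). Then $\limsup_N\Sigma_N$ is the set of all accumulation points of KKT points.

**Definition 1.** For $\bar z\in Z(0)$, let $\Lambda(\bar z)$ consist of all $\lambda=(\lambda^g,\lambda^h,\lambda^G,\lambda^H)$ such that
$$\lambda^g\ge0,\qquad \lambda_j=0\ \text{ whenever } F_j(\bar z)\ne0,\qquad \lambda_i^G\lambda_i^H\ge0\ \text{ for all } i.$$
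Put $\mathcal C(\bar z)=\mathcal JF(\bar z)^T\Lambda(\bar z)$. The point $\bar z$ is *C-stationary* if $-\nabla f(\bar z)\in\mathcal C(\bar z)$.

The cone $\mathcal C(\bar z)$ is closed, being a finite union of polyhedral cones.

**Definition 2.** Let $\bar z\in Z(0)$. Call $\lambda\neq0$ *abnormal* if $\lambda^g\ge0$, $\lambda_j=0$ whenever $F_j(\bar z)\ne0$, and $\mathcal JF(\bar z)^T\lambda=0$.

(i) *MPCC-MFCQ* holds if there is no abnormal vector.

(ii) The *base MFCQ* holds if there is no abnormal vector with $\lambda^G\le0$ and $\lambda^H\le0$. This is the MFCQ for $F(z)\in D$.

(iii) *MPCC-CPLD* holds if, for every abnormal $\lambda$, the gradients $\nabla F_j(z)$ with $\lambda_j\ne0$ are linearly dependent for all $z$ near $\bar z$.

(iv) *AC-regularity* holds if $\limsup_{z\to\bar z}\mathcal JF(z)^T\Lambda(\bar z)\subseteq\mathcal C(\bar z)$.

Condition (i) implies (ii) and (iii). Conditions (iii) and (iv) hold whenever $F$ is affine.

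**Definition 3.** The *regularization cone* at $\bar z\in Z(0)$ is
$$
\mathcal R(\bar z)=\limsup_{t\downarrow0,\ z\to\bar z,\ z\in Z(t)}\widehat N_{Z(t)}(z),
$$
where only $t>0$ is allowed. The *cone condition* holds at $\bar z$ if $\mathcal R(\bar z)\subseteq\mathcal C(\bar z)$.

**Definition 4.** The map $F$ is *tame* if its restrictions to closed balls are definable in an o-minimal structure on the real field.

Semialgebraic maps and real-analytic maps are tame. We use the following standard facts [18].

- *Curve selection.* If $W\subseteq(0,\infty)\times\mathbb R^d$ is definable and $(0,\bar w)$ is in its closure, there is a definable curve $w(t)\to\bar w$ with $(t,w(t))\in W$ for all small $t>0$.
- *Choice.* A definable family of nonempty sets has a definable selection.
- *Monotonicity.* The domain of a definable map of one variable splits into finitely many points and open intervals on which each coordinate is $C^1$ and monotone. In a definable family, the number of pieces is bounded independently of the parameters.

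It is convenient to write the regularized constraints in conic form. Let $L=p+q+3m$ and
$$
\Phi=(g,-G,-H,G\circ H,h),\qquad K=\mathbb R_-^{p+3m}\times\{0\}^q,
$$
where $\circ$ is the componentwise product. Let $e\in\mathbb R^L$ have ones in the $m$ product coordinates and zeros elsewhere. Define $\Phi_N$ from $F_N$ in the same way. Then $Z(t)=\{z:\Phi(z)-te\in K\}$, and $z\in\Sigma_N$ means that for some $\mu$,

$$
y:=\Phi_N(z)-t_Ne\in K,\qquad \mu\in N_K(y),\qquad -\nabla f_N(z)=\mathcal J\Phi_N(z)^T\mu. \tag{3}
$$

The next assumption is in force throughout.

**Assumption 5.** The functions $f(z,\xi)$ and $F(z,\xi)$ are measurable in $\xi$ and almost surely $C^1$ in $z$. On each ball, they and their first derivatives are bounded by an integrable function of $\xi$. The Jacobian of the expectation $F$ is locally Lipschitz.

The following one is used only where stated.

**Assumption 6.** On each ball, the norms of $F(\cdot,\xi)$ and $\mathcal JF(\cdot,\xi)$, and the Lipschitz constant of $\mathcal JF(\cdot,\xi)$, are bounded by a square-integrable function of $\xi$.

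**Lemma 7.** *There is a deterministic positive sequence $r_N\to0$ such that, with probability one (w.p.1), $f_N\to f$ and $\nabla f_N\to\nabla f$ locally uniformly, and for every $R>0$,*
$$
\delta_N(R):=\sup_{\|z\|\le R}\big(\|F_N(z)-F(z)\|+\|\mathcal JF_N(z)-\mathcal JF(z)\|\big)=O(r_N). \tag{4}
$$
*Under Assumption 6 one can take $r_N=(\log\log N/N)^{1/2}$ for $N\ge3$.*

*Proof.* Differentiation under the expectation and the uniform law of large numbers [19, Theorem 7.48] give the assertions about $f_N$, and $\delta_N(R)\to0$ w.p.1. Choose increasing integers $N_k$ with $\operatorname{Prob}\{\sup_{N\ge N_k}\delta_N(k)>1/k\}\le2^{-k}$. Put $r_N=1/k$ for $N_k\le N<N_{k+1}$. The Borel–Cantelli lemma gives (4).

Under Assumption 6, $(F(\cdot,\xi),\mathcal JF(\cdot,\xi))$ is a random continuous function on a ball, with square-integrable norm and Lipschitz constant. After centering, it satisfies the central limit theorem in the supremum norm [20]. A centered random element of a separable Banach space that satisfies the central limit theorem and has a square-integrable norm obeys the law of the iterated logarithm [21, Chapter 10]. This gives the stated rate. □

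We fix a sequence $r_N$ satisfying (4), using the explicit one under Assumption 6 unless stated otherwise. The convergence proofs below are deterministic on the event of Lemma 7. Note that (4) also holds with $\Phi$ in place of $F$.

**Lemma 8.** *Suppose that the base MFCQ holds at $\bar z\in Z(0)$. There are $c,C>0$ with the following properties.*

*(a) If $\widetilde F$ is within $c$ of $F$ in $C^1(\mathbb B(\bar z,1))$ and $\|z-\bar z\|\le c$, then $\operatorname{dist}(z,\widetilde F^{-1}(D))\le C\operatorname{dist}(\widetilde F(z),D)$.*

*(b) If $\|z-\bar z\|\le c$, $y\in K$, $\|y-\Phi(\bar z)\|\le c$, and $\mu\in N_K(y)$, then*
$$
\langle\mu,e\rangle+\|\mathcal J\Phi(z)^T\mu\|\ge c\|\mu\|. \tag{5}
$$

*Proof.* Part (a) is Robinson's stability theorem [22, Theorem 2.87]. In (b), both terms on the left are nonnegative. If (b) failed for every $c$, a limit would give a unit vector $\mu\in N_K(\Phi(\bar z))$ with $\langle\mu,e\rangle=0$ and $\mathcal J\Phi(\bar z)^T\mu=0$. Its product coordinates would vanish, contradicting the base MFCQ. □

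## 3. Almost Sure Convergence of Optimal Solutions

In [1, Theorem 16], convergence of optimal solutions is obtained from MPCC-LICQ at every feasible point. If $t_N$ dominates the sampling error, the base MFCQ at one optimal solution is enough.

**Proposition 9.** *Let $t_N/r_N\to\infty$. Then w.p.1, for every $\bar z\in Z(0)$ satisfying the base MFCQ, problem (2) has feasible points $w_N=\bar z+O(r_N)$ for all large $N$.*

*Proof.* Lemma 8(a) with $\widetilde F=F_N$ and $z=\bar z$ gives $w_N=\bar z+O(r_N)$ with $F_N(w_N)\in D$. Since $F_N(w_N)=F(\bar z)+O(r_N)$, each product $G_{N,i}(w_N)H_{N,i}(w_N)$ is $O(r_N)$. It is therefore eventually at most $t_N$. □

**Theorem 10.** *Let $t_N/r_N\to\infty$, and let the base MFCQ hold at some optimal solution $z^*$ of (1). Then w.p.1 every accumulation point of optimal solutions of (2) is optimal for (1).*

*Proof.* Suppose optimal solutions $z_N$ converge to $\bar z$ along a subsequence. By (4), $\bar z\in Z(0)$. With $w_N\to z^*$ from Proposition 9,
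$$f(\bar z)=\lim f_N(z_N)\le\lim f_N(w_N)=f(z^*).\qquad\square$$

## 4. Almost Sure Convergence of Stationary Points

Fix a sample path in the event of Lemma 7. A sequence $(z_N,\mu_N)$, indexed by an infinite set of integers $N$, is *admissible at $\bar z$* if

$$
z_N\to\bar z,\quad y_N:=\Phi_N(z_N)-t_Ne\in K,\quad \mu_N\in N_K(y_N),\quad \mathcal J\Phi_N(z_N)^T\mu_N=O(1).
$$

By (3), convergent KKT points together with any of their multipliers are admissible. For an admissible sequence, $\bar z\in Z(0)$ and $y_N\to\Phi(\bar z)$. If $\mu_N\ne0$ and $\hat\mu_N=\mu_N/\|\mu_N\|$, then

$$
\|\Phi(z_N)-t_Ne-y_N\|=O(r_N),\qquad \|\mathcal J\Phi(z_N)^T\hat\mu_N\|=O(\|\mu_N\|^{-1}+r_N). \tag{6}
$$

Write $\mu_N=(\nu^g,\nu^G,\nu^H,\rho,\nu^h)$, suppressing $N$, and put
$$
\lambda_N=\big(\nu^g,\ \nu^h,\ \rho\circ H_N(z_N)-\nu^G,\ \rho\circ G_N(z_N)-\nu^H\big).
$$
Then $\mathcal J\Phi_N(z_N)^T\mu_N=\mathcal JF_N(z_N)^T\lambda_N$ and $\|\lambda_N\|=O(\|\mu_N\|)$.

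If $\rho_i=0$, then $\lambda^G_{N,i}$ and $\lambda^H_{N,i}$ are both nonpositive. If $\rho_i>0$, then $G_{N,i}(z_N)H_{N,i}(z_N)=t_N>0$, so $\nu_i^G=\nu_i^H=0$ and both are positive. In particular, $\mu_N\ne0$ implies $\lambda_N\ne0$. Complementary slackness also gives

$$
\lambda^G_{N,i}G_{N,i}(z_N)=\lambda^H_{N,i}H_{N,i}(z_N)=\rho_it_N,\qquad \lambda_{N,j}F_{N,j}(z_N)\ge0\ \text{ for all } j. \tag{7}
$$

It follows that

$$
\text{every limit of positive multiples of the }\lambda_N\text{ lies in }\Lambda(\bar z). \tag{8}
$$

Indeed, such a limit satisfies $\lambda_i^GG_i(\bar z)=\lambda_i^HH_i(\bar z)$, and one of the two sides is zero. The sign conditions and the complementarity for $g$ pass to the limit directly.

We first bound the multipliers in three situations.

**Lemma 11.** *Let $t_N/r_N\to\infty$, and let the base MFCQ and MPCC-CPLD hold at $\bar z$. Then $\lambda_N$ is bounded for every sequence admissible at $\bar z$.*

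*Proof.* Otherwise, along a subsequence, $\|\lambda_N\|\to\infty$ and $\lambda_N/\|\lambda_N\|\to\lambda$. By (8), $\lambda$ is abnormal. By the base MFCQ, $\lambda_{j_0}>0$ for some coordinate $j_0$ belonging to $G$ or $H$. For large $N$ the corresponding product constraint is active. Its other factor is bounded, so
$$
F_{N,j_0}(z_N)\ge\gamma t_N \tag{9}
$$
for some $\gamma>0$.

Consider the vectors $\lambda'$ with $\mathcal JF(\bar z)^T\lambda'=0$ and $\lambda'_{j_0}=1$ such that $\lambda'_j\lambda_j>0$ whenever $\lambda'_j\ne0$. The vector $\lambda/\lambda_{j_0}$ is one of them. Choose one with minimal support $I\cup\{j_0\}$, where $j_0\notin I$. The gradients $\nabla F_j(\bar z)$, $j\in I$, are independent. Otherwise we could move $\lambda'$ along a dependence among them until a coordinate first vanishes.

Since $\lambda'$ is abnormal, MPCC-CPLD shows that $\nabla F_{j_0}(z)$ lies in the span of $\nabla F_j(z)$, $j\in I$, for $z$ near $\bar z$. Complete $F_I$ to a local $C^1$ coordinate system. The partial derivatives of $F_{j_0}$ in the added coordinates vanish. Hence $F_{j_0}=\psi(F_I)$ near $\bar z$, where $\psi$ is $C^1$, $\psi(0)=0$, and $\partial_j\psi(0)=-\lambda'_j$. If $I$ is empty, this means $F_{j_0}\equiv0$ near $\bar z$.

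By the mean value theorem and (4), there are $\zeta_N\to0$ with
$$
F_{N,j_0}(z_N)=\sum_{j\in I}\partial_j\psi(\zeta_N)F_{N,j}(z_N)+O(r_N).
$$
For large $N$, $\partial_j\psi(\zeta_N)$ and $\lambda_{N,j}$ have opposite signs. By (7), every term of the sum is nonpositive. Together with (9), this contradicts $t_N/r_N\to\infty$. □

The next two lemmas use one identity. Let $Q:\mathbb R^n\to\mathbb R^L$ be $C^1$. Let $z(t)$ and $y(t)\in K$ be $C^1$ on an open interval, and let $\mu(t)\in N_K(y(t))$ be unit vectors. Put $\eta(t)=Q(z(t))-te-y(t)$. The function $s\mapsto\langle\mu(t),y(s)\rangle$ is maximal at $s=t$, so $\langle\mu(t),y'(t)\rangle=0$. Therefore

$$
\langle\mu,e\rangle=\langle\mathcal JQ(z)^T\mu,z'\rangle-\langle\mu,\eta'\rangle\le\|\mathcal JQ(z)^T\mu\|\,\|z'\|+\|\eta'\|. \tag{10}
$$

**Lemma 12.** *Let $F$ be tame, let $t_N/r_N\to\infty$, and let the base MFCQ hold at $\bar z$. Then $t_N\|\mu_N\|\to0$ for every sequence admissible at $\bar z$.*

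*Proof.* Take $c$ from Lemma 8 and put $\kappa=c/(2\sqrt L)$. Suppose that $t_N\|\mu_N\|$ is bounded away from zero along a subsequence. By (6), there is $M>0$ such that, for large $N$ in this subsequence, $(t_N,z_N,y_N,\hat\mu_N)$ belongs to the definable set
$$
\begin{aligned}
W=\{(t,z,y,\mu):\ &t>0,\ \|z-\bar z\|\le1,\ y\in K,\ \mu\in N_K(y),\ \|\mu\|=1,\\
&\|\Phi(z)-te-y\|\le\kappa t,\ \|\mathcal J\Phi(z)^T\mu\|\le Mt\}.
\end{aligned}
$$
Thus some point $(0,\bar z,\Phi(\bar z),\bar\mu)$ lies in the closure of $W$. Choose a definable curve $(t,z(t),y(t),\mu(t))$ in $W$ tending to it. For small $t$ the curve is $C^1$, and all coordinates of $z(t)$ and of $\eta(t)=\Phi(z(t))-te-y(t)$ are monotone. By (5) and (10),
$$
c-Mt\le Mt\|z'(t)\|+\|\eta'(t)\|.
$$
Integrate over $(0,s)$. Monotonicity of the coordinates and $\eta(0+)=0$ give
$$
(c-Ms)s\le Ms\sqrt n\,\|z(s)-\bar z\|+\sqrt L\,\kappa s.
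$$
Dividing by $s$ and letting $s\downarrow0$ yields $c\le c/2$, a contradiction. □

Without tameness, some values of $t$ must be avoided. For an integer $R\ge1$ and $0<\varepsilon\le1$, let $T_R(\varepsilon)$ be the set of $t\in\mathbb R$ for which there are $z\in[-R,R]^n$, $y\in K$, and a unit vector $\mu\in N_K(y)$ with

$$
\langle\mu,e\rangle\ge1/R,\qquad\|\Phi(z)-te-y\|\le\varepsilon,\qquad\|\mathcal J\Phi(z)^T\mu\|\le\varepsilon. \tag{11}
$$

**Lemma 13.** *Let $F$ be $C^k$ for an integer $k\ge n+2$, and put $\theta=1-n/(k-1)$. The Lebesgue outer measure of $T_R(\varepsilon)$ is at most $C_R\varepsilon^\theta$, with $C_R$ independent of $\varepsilon$.*

*Proof.* By Taylor's theorem, we can cover $[-R,R]^n$ by $O(\varepsilon^{-n/(k-1)})$ cubes of side at most one, on each of which some polynomial map $Q$ of degree at most $k-1$ satisfies $\|\Phi-Q\|\le\varepsilon$ and $\|\mathcal J\Phi-\mathcal JQ\|\le\varepsilon$. For one such cube, define $T$ by (11) with $z$ in the cube, $Q$ in place of $\Phi$, and $2\varepsilon$ in place of $\varepsilon$. These sets $T$ cover $T_R(\varepsilon)$.

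The conditions defining $T$ are jointly semialgebraic in $(t,z,y,\mu)$, the coefficients of $Q$, the cube, and $\varepsilon$. Choose $(z(t),y(t),\mu(t))$ semialgebraically in $t$ and these parameters. There is a number $J$, independent of the parameters, such that $T$ is a union of at most $J$ points and open intervals with the following property: on each interval, $z$ and $y$ are $C^1$, and the coordinates of $z$ and $\eta=Q(z)-te-y$ are monotone.

On such an interval, (10) gives $1/R\le2\varepsilon\|z'\|+\|\eta'\|$. Monotonicity gives $\int\|z'\|\le n$ and $\int\|\eta'\|\le4L\varepsilon$. The interval therefore has length at most $R(2n+4L)\varepsilon$. Summing over intervals and cubes proves the lemma. □

**Lemma 14.** *Let Assumption 6 hold, let $F$, $k$, $\theta$ be as in Lemma 13, and let $0<a<\theta/4$. There is a Lebesgue null set $E$, depending only on the expectation $F$, $k$, and $a$, with the following property. If*
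$$
t_N=\tau\,2^{-a\lfloor\log_2N\rfloor},\qquad\tau\in(0,\infty)\setminus E, \tag{12}
$$
*and the base MFCQ holds at $\bar z$, then $\sqrt{r_N}\,\|\mu_N\|\to0$ for every sequence admissible at $\bar z$.*

*Proof.* Fix $b$ with $a/\theta<b<1/4$. Let $E$ consist of those $\tau$ for which, for some integer $R$, we have $\tau2^{-aj}\in T_R(2^{-bj})$ for infinitely many $j$. Since $\sum_j2^{(a-b\theta)j}<\infty$, Lemma 13 and the Borel–Cantelli lemma show that $E$ is null.

Suppose that $\sqrt{r_N}\|\mu_N\|$ is bounded away from zero along a subsequence. Both quantities in (6) are then $O(\sqrt{r_N})=o(N^{-b})$. They are eventually at most $2^{-bj}$, where $j=\lfloor\log_2N\rfloor$. By (5), eventually $\langle\hat\mu_N,e\rangle\ge c/2$. For a fixed large $R$ we obtain $\tau2^{-aj}\in T_R(2^{-bj})$ for infinitely many $j$, contrary to $\tau\notin E$. □

The last lemma replaces a normal vector of the sampled feasible set by a nearby normal vector of an unsampled one.

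**Lemma 15.** *Let the base MFCQ hold at $\bar z$, and let $(z_N,\mu_N)$ be admissible at $\bar z$. If $\sqrt{r_N}\|\mu_N\|\to0$ and $\mathcal J\Phi_N(z_N)^T\mu_N\to v$, then $v\in\mathcal R(\bar z)$.*

*Proof.* Put $M_N=1+\|\mu_N\|$ and $v_N=\mathcal J\Phi(z_N)^T\mu_N$. By (4), $v_N\to v$. Since $F_N(z_N)\in D$, Lemma 8(a) with $\widetilde F=F$ gives $w_N=z_N+O(r_N)$ with $F(w_N)\in D$. Hence $w_N\in Z(s_N)$, where $s_N=t_N+C_1r_N$ for a suitable $C_1>0$.

Let $B=\mathbb B(\bar z,1)$, and let $\beta>0$ be a Lipschitz constant of $\mathcal J\Phi$ on $B$. For $z\in Z(s_N)\cap B$, normality of $\mu_N$ gives
$$\langle\mu_N,\Phi(z)-s_Ne-y_N\rangle\le0.$$
Also $s_Ne+y_N=\Phi(z_N)+O(r_N)$. Taylor's formula now yields, with $C_2$ independent of $z$ and $N$,

$$
\langle v_N,z-z_N\rangle\le M_N\Big(C_2r_N+\frac\beta2\|z-z_N\|^2\Big). \tag{13}
$$

Let $x_N$ minimize
$$q_N(z)=\beta M_N\|z-z_N\|^2-\langle v_N,z-z_N\rangle$$
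over the compact set $Z(s_N)\cap B$, which contains $w_N$ for large $N$. By (13),
$$
M_N\Big(\frac\beta2\|x_N-z_N\|^2-C_2r_N\Big)\le q_N(x_N)\le q_N(w_N)=O(M_Nr_N).
$$
Thus $x_N-z_N=O(\sqrt{r_N})$. In particular $x_N\to\bar z$, and $x_N$ is eventually interior to $B$. Minimality gives
$$
v_N-2\beta M_N(x_N-z_N)\in\widehat N_{Z(s_N)}(x_N).
$$
The left side tends to $v$ because $M_N\sqrt{r_N}\to0$. Since $0<s_N\to0$, we conclude that $v\in\mathcal R(\bar z)$. □

We can now prove the main convergence theorem.

**Theorem 16.** *Let Assumption 5 hold and let $r_N$ be as in Lemma 7. W.p.1, every $\bar z\in\limsup_N\Sigma_N$ is feasible for (1), and the following statements hold at every such point that satisfies the base MFCQ.*

*(i) If $t_N/r_N\to\infty$ and MPCC-CPLD holds at $\bar z$, then $\bar z$ is C-stationary.*

*(ii) If $t_N/r_N\to\infty$, $F$ is tame, and AC-regularity holds at $\bar z$, then $\bar z$ is C-stationary.*

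*(iii) Suppose that one of the following holds:*

- *(a) $F$ is tame and $\liminf t_N/\sqrt{r_N}>0$;*
- *(b) Assumption 6 holds, $F$ is $C^k$ with $k\ge n+2$, and $t_N$ is given by (12) with $0<a<\frac14\big(1-\frac n{k-1}\big)$.*

*Then $-\nabla f(\bar z)\in\mathcal R(\bar z)$. In particular, $\bar z$ is C-stationary if the cone condition holds there.*

*Proof.* Take KKT points $z_N\to\bar z$ along a subsequence, with multipliers $\mu_N$. This sequence is admissible, so $\bar z\in Z(0)$. Moreover,
$$
\mathcal J\Phi_N(z_N)^T\mu_N=\mathcal JF_N(z_N)^T\lambda_N\to-\nabla f(\bar z). \tag{14}
$$

(i) By Lemma 11, a subsequence of $\lambda_N$ converges. Its limit lies in $\Lambda(\bar z)$ by (8), and (14) gives C-stationarity.

(ii) Lemma 12 gives $t_N\|\mu_N\|\to0$, hence $r_N\|\lambda_N\|\to0$. We may therefore replace $\mathcal JF_N$ by $\mathcal JF$ in the limit (14).

Let $\lambda'_N$ be obtained from $\lambda_N$ by setting to zero all coordinates $j$ with $F_j(\bar z)\ne0$. Then $\lambda'_N\in\Lambda(\bar z)$. The affected coordinates of $g$ already vanish for large $N$. By (7), the affected coordinates of $G$ and $H$ are $O(t_N\|\mu_N\|)$. Hence $\mathcal JF(z_N)^T\lambda'_N\to-\nabla f(\bar z)$, and AC-regularity applies.

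(iii) We have $\sqrt{r_N}\|\mu_N\|\to0$, by Lemma 12 in case (a) and by Lemma 14 in case (b). Apply Lemma 15 to (14). □

*Remark 17.* Under MPCC-MFCQ there is no abnormal vector, so the proof of Lemma 11 ends before the condition on $t_N$ is used. Part (i) then reduces to [1, Theorem 17(i)], for arbitrary $t_N\to0$. Under Assumption 6, the choice $t_N=N^{-a}$ is covered by (i) and (ii) for $0<a<1/2$, and by (iii)(a) for $0<a<1/4$. If $F$ is $C^\infty$, every $a\in(0,1/4)$ is allowed in (iii)(b).

## 5. Existence of Stationary Points and Necessity of the Conditions

We first show that KKT points of (2) exist near strict local minimizers. No second-order or strict complementarity condition is needed.

**Theorem 18.** *Let $\bar z$ be a strict local minimizer of (1) at which the hypotheses of Lemma 11, Lemma 12, or Lemma 14 hold. Then w.p.1 there are $z_N\in\Sigma_N$, for all large $N$, that are local minimizers of (2) and converge to $\bar z$.*

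*Proof.* In each case the base MFCQ holds and $t_N/r_N\to\infty$. Choose a closed ball around $\bar z$ in which $\bar z$ is the unique minimizer of (1). By Proposition 9, problem (2) restricted to this ball has a minimizer $z_N$ for large $N$. The proof of Theorem 10 shows that $z_N\to\bar z$. So $z_N$ is eventually a local minimizer of (2).

Suppose $z_N\notin\Sigma_N$ for infinitely many $N$. For these $N$, the Fritz John conditions give $0\ne\mu_N\in N_K(y_N)$ with $\mathcal J\Phi_N(z_N)^T\mu_N=0$. Then also $\lambda_N\ne0$. Multiplying the $\mu_N$ by arbitrarily large positive numbers preserves admissibility, which contradicts the relevant lemma. □

Now fix a $C^1$ map $F$ with locally Lipschitz Jacobian, a point $\bar z\in Z(0)$, and the sequence $t_N$. Call the scheme *C-consistent at $\bar z$* if the following holds for all random objectives and constraints that satisfy Assumptions 5 and 6 and have constraint mean $F$: w.p.1, if $\bar z\in\limsup_N\Sigma_N$, then $\bar z$ is C-stationary. This is automatic when $\mathcal C(\bar z)=\mathbb R^n$.

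**Theorem 19.** *Let $F$ be tame, let $\mathcal C(\bar z)\ne\mathbb R^n$, and suppose that*
$$\liminf_{N\to\infty}\ t_N\,(N/\log\log N)^{1/4}>0.$$
*The scheme is C-consistent at $\bar z$ if and only if the base MFCQ and the cone condition hold at $\bar z$. The "only if" part holds for every positive sequence $t_N\to0$.*

*Proof.* Sufficiency is Theorem 16(iii)(a).

Suppose that the base MFCQ fails. Take an abnormal unit vector $\lambda$ with $\lambda^G,\lambda^H\le0$, and take $v\notin\mathcal C(\bar z)$. Let $\xi$ be standard normal, with sample mean $\bar\xi_N$, and put
$$
f(z,\xi)=-\langle v,z\rangle,\qquad F(z,\xi)=F(z)+\xi\langle v,z-\bar z\rangle\lambda.
$$
Then $F_N(\bar z)=F(\bar z)$ and $\mathcal JF_N(\bar z)^T\lambda=\bar\xi_Nv$. Whenever $\bar\xi_N>0$, the point $\bar z$ belongs to $\Sigma_N$, with $\rho=0$ and $\lambda_N=\lambda/\bar\xi_N$. This happens infinitely often w.p.1. But $\bar z$ is not C-stationary, so the scheme is not C-consistent.

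Next suppose that the base MFCQ holds and that $v\in\mathcal R(\bar z)\setminus\mathcal C(\bar z)$. Apply curve selection to the definable set
$$\{(t,z,u):\ t>0,\ \|z-\bar z\|<1,\ z\in Z(t),\ u\in\widehat N_{Z(t)}(z)\}$$
at $(0,\bar z,v)$, and evaluate the curve at $t_N$. For large $N$ this gives $z_N\in Z(t_N)$ and $v_N\in\widehat N_{Z(t_N)}(z_N)$ with $(z_N,v_N)\to(\bar z,v)$.

Take $F(z,\xi)=F(z)$. There is no sampling error, so Lemma 12 applies with $r_N=t_N^2$. By the scaling argument in the proof of Theorem 18, for large $N$ no nonzero $\mu\in N_K(y_N)$ satisfies $\mathcal J\Phi(z_N)^T\mu=0$. By [17, Theorem 6.14], it follows that
$$
v_N=\mathcal J\Phi(z_N)^T\mu_N\quad\text{for some }\mu_N\in N_K(y_N). \tag{15}
$$
If $z_N=\bar z$, the product constraints are inactive and $v_N\in\mathcal C(\bar z)$. Since $\mathcal C(\bar z)$ is closed and does not contain $v$, this occurs only finitely often.

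Pass to a subsequence along which the positive numbers $d_N=\|z_N-\bar z\|$ decrease by a factor of at least four at each step. The balls $\mathbb B(z_N,d_N/2)$ are then disjoint. Let $\chi$ be smooth, supported in the open unit ball, and equal to one near zero. Summing over the subsequence, define
$$
f(z)=-\langle v,z\rangle-\sum_N\chi\Big(\frac{2(z-z_N)}{d_N}\Big)\langle v_N-v,z-z_N\rangle.
$$
On its support, the $N$th summand is $O(\|v_N-v\|\,\|z-\bar z\|)$ and its gradient is $O(\|v_N-v\|)$. Hence $f$ is $C^1$, with $\nabla f(\bar z)=-v$ and $\nabla f(z_N)=-v_N$. For the objective $f(z,\xi)=f(z)$, equation (15) shows that $z_N\in\Sigma_N$ along the subsequence. Its limit $\bar z$ is not C-stationary. □

*Remark 20.* For tame $F$ satisfying the base MFCQ at $\bar z$, each of MPCC-CPLD and AC-regularity implies the cone condition. Indeed, either gives C-consistency for $t_N=N^{-1/5}$ by Theorem 16. Theorem 19 then applies, the case $\mathcal C(\bar z)=\mathbb R^n$ being trivial. Example 2 shows that the cone condition is strictly weaker than AC-regularity.

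## 6. Examples

In this section $\xi$ is standard normal, $\bar\xi_N$ is its sample mean, and $r_N=(\log\log N/N)^{1/2}$. By the law of the iterated logarithm, w.p.1 we have $\bar\xi_N\ge r_N$ infinitely often. Assumptions 5 and 6 hold in all three examples.

**Example 1 (the condition $t_N/r_N\to\infty$).** Let $z=(x,w)$, $\sigma>0$, and
$$
f=-w,\qquad g(z,\xi)=(\sigma\xi w-x,\ w-1,\ -w-1),\qquad G=x,\qquad H=1.
$$
The expected constraints are affine and $Z(0)=\{0\}\times[-1,1]$. At every feasible point the base MFCQ, MPCC-CPLD, and AC-regularity hold. MPCC-MFCQ fails everywhere, because $\nabla g_1+\nabla G=0$. The point $(0,1)$ is the only optimal solution and the only C-stationary point. By Theorem 16, if $t_N/r_N\to\infty$, it is w.p.1 the only accumulation point of KKT points.

Now let $t_N\le Ar_N$ for large $N$, with any constant $A>0$, and take $\sigma=2A$. When $N$ is large and $\bar\xi_N\ge r_N$, the linear program (2) has the optimal solution, and hence KKT point,
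$$\big(t_N,\ t_N/(\sigma\bar\xi_N)\big).$$
Its second coordinate lies in $(0,1/2]$. So w.p.1 there is an accumulation point that is neither optimal nor C-stationary. Thus Theorem 10 and Theorem 16(i), (ii) do not extend to any sequence $t_N=O(r_N)$.

In the remaining examples, $z=(x,u,w)$, $G=(x,u)$, and $H=(1,x)$. Each component of the expected $g$ vanishes at the origin and has gradient $(-1,0,0)$ there. The direction $(1,1,0)$ verifies the base MFCQ at the origin, and $\mathcal C(0)=\mathbb R^2\times\{0\}$.

**Example 2 (the exponent $1/4$).** For an integer $k\ge2$, let
$$
f=-u-w,\qquad g(z,\xi)=(u^k-x,\ u^k-x-w^2+\xi).
$$
The origin is not C-stationary. The second expected inequality is redundant, so every $Z(t)$ is invariant under translation in $w$. Hence the cone condition holds at the origin. AC-regularity fails there, because at $(0,0,w)$ with $w<0$ we have $(\nabla g_2+\nabla G_1)/(2|w|)=(0,0,1)$.

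Suppose that $t_N=O(N^{-a})$ with $a>1/4$, and choose $k$ with $a(k-1)/k>1/4$. For large $N$ with $\bar\xi_N\ge r_N$, put
$$
z_N=\big(t_N,\ t_N^{1/k},\ -\bar\xi_N^{1/2}\big).
$$
This point is feasible for (2). Both components of $g_N$ and the first product constraint are active. The KKT equation holds with
$$
\rho_1=\frac1{k\,t_N^{(k-1)/k}},\qquad \nu_2^g=\frac1{2\bar\xi_N^{1/2}},\qquad\nu^g_1=\rho_1-\nu^g_2,
$$
and all other multipliers zero. The choice of $k$ gives $\nu_1^g\ge0$ for large $N$. Hence $0\in\limsup_N\Sigma_N$ w.p.1. So no exponent $a>1/4$ can be allowed in Theorem 16(iii), even for polynomial data.

**Example 3 (smoothness alone does not replace tameness).** Let $t_N\to0$ be any prescribed positive sequence. Choose increasing $N_j$ with $t_{N_j}\le2^{-j^2}$. With a one-dimensional cutoff $\chi$ as above, put
$$
\varphi(u)=\sum_{j\ge1}t_{N_j}\,\chi\big(2^{j+2}(u-2^{-j})\big).
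$$
The summands have disjoint supports, and $\varphi$ is $C^\infty$ and flat at zero. Let $f=-w$ and $g(z,\xi)=\varphi(u)-x+\xi w$. The expected constraints do not involve $w$, so AC-regularity and the cone condition hold at the origin. The origin is not C-stationary.

If $\bar\xi_{N_j}>0$, then $(t_{N_j},2^{-j},0)\in\Sigma_{N_j}$, with $\nu^g=\rho_1=1/\bar\xi_{N_j}$. The probability that this happens for infinitely many $j$ is at least $1/2$ by Fatou's lemma, and hence is one by the Hewitt–Savage law. Thus no single sequence $t_N$ works for all $C^\infty$ constraints. In particular, the exceptional set $E$ in (12) cannot be omitted.

## 7. Conclusion

A regularization parameter that decreases slowly enough protects the KKT points of (2) against sampling error, even when the constraint gradients are dependent. For tame expected constraints and $t_N$ at least of order $(\log\log N/N)^{1/4}$, the base MFCQ together with the cone condition characterizes C-consistency at every point with $\mathcal C(\bar z)\ne\mathbb R^n$. Under the base MFCQ, the weaker requirement $t_N/r_N\to\infty$ suffices if MPCC-CPLD holds, or if $F$ is tame and AC-regular. We have not estimated the distance from $\Sigma_N$ to the set of C-stationary points.
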